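\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wk}[1]{{:}#1{:}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\fall}{\operatorname{fall}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\def\qed{\hfill\vrule width.25cm height.25cm depth0cm\smallskip}

\begin{document}

\title{Kramers' law for the Langevin equation with periodic drift and Rosenblatt noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the logarithmic asymptotics of passage times for the scalar Langevin equation with a dissipative time-periodic drift and a small additive noise $\eps Z$. Here $Z$ is the Rosenblatt process or any Hermite process of even order $q$, with self-similarity index $H$. A lower level, separated from the starting point by a barrier, is reached at time $\exp((V+o(1))\eps^{-1/(1-H)})$, whatever the number of wells. Despite the long memory, $V$ is the minimum of a local action, and we compute it for autonomous drifts and for the Ornstein-Uhlenbeck process with periodic mean. The upward escape from a single well takes time $\exp((V^{\uparrow}+o(1))\eps^{-2/q})$. The gap between the two scales rules out stochastic resonance, in Freidlin's sense, for the quartic double well under subthreshold forcing. The main tool is a sharp inequality between the Laplace functionals of $Z$ and of a spectrally positive stable L\'evy process.
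\end{abstract}

\vskip0.3cm
{\bf 2010 AMS Classification Numbers:} 60F10, 60G22, 60H10.

\section{Introduction}

The Langevin equation with a periodic drift is the basic continuous-time model for a quantity subject both to seasons and to random shocks. For the linear equation
\begin{equation}\label{lin}
dX_t=(L(t)-\alpha X_t)\,dt+dZ_t,\qquad t\geq0,
\end{equation}
the estimation of $\alpha$ and of the periodic function $L$ was studied in \cite{DFK} for Brownian noise and in \cite{DFW} for fractional Brownian noise. Shevchenko and Tudor \cite{ST} treated the Rosenblatt process, which has long memory and is not Gaussian. These works concern time averages of the solution. One also wants such a model to predict when a critical level will be reached and, in the nonlinear case, whether the solution will change regime in step with the seasons. For small Brownian noise the answers are Kramers' law \cite{FW} and stochastic resonance \cite{BSV,F}. Escape under Gaussian noise with long memory is discussed in the physics papers \cite{SG,BB}. We know of no earlier law of this type for a non-Gaussian Hermite noise.

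Our model is
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+\eps\,dZ_t,\qquad X_0=x\in\R,
\end{equation}
where $Z$ is a Hermite process of even order $q$ and index $H\in(\frac12,1)$. The case $q=2$ is the Rosenblatt process. The drift is $1$-periodic in $t$, and it is locally Lipschitz, one-sided Lipschitz and dissipative in $x$. There are two obstacles. The first is the absence of a Markov property. The second is that the large deviation principle for Wiener chaos \cite{L}, of speed $\eps^{-2/q}$, gives an infinite cost to every noise path that decreases somewhere. It therefore cannot identify the time needed to go down.

We show that the downward deviations have their own speed, $\eps^{-1/(1-H)}$, and that at this speed the noise has no memory. For every nonnegative $f\in L^{1/H}(\R)$,
\[
\E\exp\Big(-\int f\,dZ\Big)\leq\exp\Big(\kappa\int f(t)^{1/H}dt\Big),
\]
with a finite constant $\kappa$, and the bound is asymptotically attained (Theorem \ref{t1}). The right side is the Laplace functional of a spectrally positive $1/H$-stable L\'evy process. This leads to a large deviation principle with a local action (Theorem \ref{t2}) and to our main result, Kramers' law for the time $\tau_a$ needed to reach a level $a<x$ (Theorem \ref{t3}). If $b$ does not depend on $t$ and is positive somewhere on $(a,x)$, it reads
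\begin{equation}\label{kr}
\lim_{\eps\to0}\eps^{1/(1-H)}\log\E\tau_a=\int_a^\infty\Big(\frac{b(y)^+}{\kappa}\Big)^{H/(1-H)}dy .
\end{equation}
The exponent is not a difference of potentials, and it adds up all the barriers above $a$, including those above the starting point. The upward escape from a single well is much faster (Theorem \ref{t4}). As a result, no choice of the period makes the quartic double well follow a subthreshold periodic forcing (Corollary \ref{c2}). The constant $\kappa$ is explicit for $q=2$. We do not treat odd orders, higher dimensions or prefactors.

The closest earlier results concern the law of $Z_1$. For $q=2$, Veillette and Taqqu \cite{VT} proved that $\PP(Z_1<-u)\leq e^{-u^2/2}$. Their L\'evy-Khintchine formula also gives the asymptotics in Theorem \ref{t1} when $q=2$ and $f$ is the indicator of an interval. For higher orders, the lack of a sub-Gaussian lower tail estimate is noted in \cite{AM}, and right tails are studied in \cite{M}. Our proof of Theorem \ref{t1} borrows from constructive field theory. The transfer operator and conditioning arguments follow ideas of Guerra, Rosen and Simon (see \cite{Si}), and the finiteness of $\kappa$ is proved in the variational manner of Barashkov and Gubinelli \cite{BG}.

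Section 2 presents the noise and its Markovian approximations. Section 3 deals with its Laplace functional and Section 4 with its large deviations. Downward passage times are studied in Section 5, upward passage times and resonance in Section 6. The Appendix lists the facts from Gaussian analysis that we use.

\section{Preliminaries: The Hermite process and its Markovian approximations}

Throughout, $H\in(\frac12,1)$, $q\geq2$ is even, and
\[
D=\frac{2(1-H)}q,\qquad \beta=\frac1{1-H},\qquad\sigma=\Big(\frac{H(2H-1)}{q!}\Big)^{1/q}.
\]
Thus $qD<1$ and $\beta>2$. We write $u^\pm=\max(\pm u,0)$, and $\Delta_Jw$ for the increment of $w$ over an interval $J$. Positive constants $c,C$ may change from line to line.

Let $B$ be a two-sided Brownian motion and $k(u)=c_Du^{-(1+D)/2}1_{u>0}$, with $c_D>0$ chosen so that $\int k(t-y)k(s-y)dy=\sigma|t-s|^{-D}$. The {\it Hermite process} is the multiple Wiener-It\^o integral
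\begin{equation}\label{Z}
Z_t=I_q\Big(\int_0^tk(u-\cdot)^{\otimes q}du\Big),\qquad t\in\R .
\end{equation}
It is continuous and $H$-self-similar, with stationary increments and $\E Z_1^2=1$. The map $f\mapsto\int f\,dZ$ is continuous from $L^{1/H}(\R)$ to $L^2(\Omega)$, see \cite{PT}. For $q=2$, $Z$ has the law of the noise in \cite{ST}.

The generalized Gaussian process $\xi=k*dB$ has covariance $\sigma|t|^{-D}$ and spectral density
\[
\varphi(\omega)=\frac{\sigma|\omega|^{D-1}}{2\Gamma(D)\cos(\pi D/2)} .
\]
In terms of Wick powers (see the Appendix), $Z_t=\int_0^t\wk{\xi_u^q}\,du$. The Cameron-Martin space $\mathcal H$ of $\xi$ is the homogeneous Sobolev space of order $(1-D)/2$. Its norm and the Sobolev inequality are
\begin{equation}\label{cm}
\|h\|^2=c\iint_{\R^2}\frac{|h(s)-h(t)|^2}{|s-t|^{2-D}}\,ds\,dt,\qquad\|h\|_{L^{2/D}}\leq C\|h\| .
\end{equation}

\begin{lemma}\label{l1}
There are processes $\zeta^N$, each a finite linear combination of independent stationary Gaussian Ornstein-Uhlenbeck processes, whose spectral densities satisfy $\varphi_N\leq\varphi$ and $\varphi_N(\omega)\to\varphi(\omega)$ for $\omega\neq0$.
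\end{lemma}
\pf We have $\sigma|t|^{-D}=\int_0^\infty e^{-r|t|}m(dr)$ with $m(dr)=\sigma r^{D-1}dr/\Gamma(D)$. The covariance $e^{-r|t|}$ has spectral density $s_r(\omega)=r/(\pi(r^2+\omega^2))$. Let $\theta=1+1/N$ and $r_j=\theta^j$. For $r\in[r_j,r_{j+1}]$ we have $\theta^{-2}s_{r_j}\leq s_r\leq\theta s_{r_j}$. So we can take $\zeta^N=\theta^{-1}\sum_{|j|\leq N^2}m([r_j,r_{j+1}])^{1/2}U^j$, where the $U^j$ are independent with covariances $e^{-r_j|t|}$.\qed

For each $N$ we can therefore realize $\xi$ as an independent sum $\zeta^N+\eta^N$. The covariance of $\eta^N$ is bounded in absolute value by $C_N|t|^{-D}$. Put $Z^N_t=\int_0^t\wk{(\zeta_u^N)^q}\,du$. By (\ref{iso}), (\ref{bin}) and dominated convergence,
\begin{equation}\label{cond}
Z_t^N=\E[Z_t\mid\zeta^N],\qquad\E(Z_t-Z_t^N)^2=\E Z_t^2-\E(Z_t^N)^2\to0 .
\end{equation}

\section{The Laplace functional of the noise}

\subsection{The transfer operator}

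Fix $N$. The process $U=(U^j)$ is a finite-dimensional reversible diffusion, with standard Gaussian invariant law $\gamma$ and semigroup $P_t$. We have $\wk{(\zeta^N_t)^q}=\mathcal V(U_t)$ for a polynomial $\mathcal V$, which is bounded below because $q$ is even. For $\lambda\geq0$ put
\[
T_t^\lambda g(y)=\E\big[e^{-\lambda Z_t^N}g(U_t)\mid U_0=y\big].
\]
This is a self-adjoint semigroup on $L^2(\gamma)$. Its kernel is positive and is dominated by $e^{Ct}$ times that of $P_t$, so it is Hilbert-Schmidt for $t>0$. By the Perron-Frobenius theorem \cite[Section XIII.12]{RS}, its norm $e^{tp_N(\lambda)}$ is a simple eigenvalue with a positive eigenfunction. Moreover, $e^{-tp_N(\lambda)}T_t^\lambda$ converges as $t\to\infty$ to the projection on this eigenfunction.

Let $f=\sum_{i=1}^m\lambda_i1_{J_i}$, with consecutive intervals $J_i$ and $\lambda_i\geq0$. The Markov property gives, for real $n>0$,
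\begin{equation}\label{tr}
\E e^{-\int f(t/n)dZ_t^N}=\big\langle1,T^{\lambda_1}_{n|J_1|}\cdots T^{\lambda_m}_{n|J_m|}1\big\rangle=A_n\exp\Big(n\sum_i|J_i|p_N(\lambda_i)\Big),
\end{equation}
where $A_n\leq1$ and $\lim_{n\to\infty}A_n>0$. Indeed, the limit is a product of scalar products of positive functions.

\begin{prop}\label{p1}
There is $\kappa\in(0,\infty]$ such that $p_N(\lambda)\to\kappa\lambda^{1/H}$ for every $\lambda>0$.
\end{prop}
\pf Let $\Phi(\lambda,T)=T^{-1}\log\E e^{-\lambda Z_T}\in(0,\infty]$. By (\ref{cond}), (\ref{tr}) and Jensen's inequality, $p_N(\lambda)\leq\liminf_T\Phi(\lambda,T)$. By (\ref{cond}), (\ref{tr}) and Fatou's lemma, $\Phi(\lambda,T)\leq\liminf_Np_N(\lambda)$ for every $T$. Hence $p_N(\lambda)\to\sup_T\Phi(\lambda,T)$. Self-similarity gives $\Phi(\lambda,T)=\lambda^{1/H}\Phi(1,\lambda^{1/H}T)$, and the claim follows.\qed

\subsection{Finiteness of the constant}

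\begin{prop}\label{p2}
We have $\kappa<\infty$.
\end{prop}
\pf All constants in this proof are independent of $N$. Write $W_j=\wk{(\zeta^N)^j}$, and let $[h]^2$ be the double integral in (\ref{cm}) restricted to $[0,1]^2$. We claim that for every $c>0$ there is a random variable $S$, with $\E S\leq C$, such that
\begin{equation}\label{S}
-\sum_{j=0}^q\binom qj\int_0^1W_jh^{q-j}\,dt-c[h]^2\leq S\qquad\mbox{for all }h\in C[0,1].
\end{equation}
This suffices. Since $\varphi_N\leq\varphi$, the Cameron-Martin norm of $\zeta^N$ dominates the norm (\ref{cm}). Its square therefore dominates a constant times the sum of the seminorms $[h]^2$ of the unit intervals. For an integer $T$, apply (\ref{tal}) to the functional $-Z_T^N$ of $\zeta^N$, and use (\ref{S}) on each unit interval. We get $\log\E e^{-Z^N_T}\leq CT$, so $p_N(1)\leq C$.

To prove (\ref{S}), put $R=\|h\|_q^q+[h]^2$, with norms on $[0,1]$. The term $j=0$ and the term $-c[h]^2$ together are at most $-\min(1,c)R$. The term $j=q$ is bounded in $L^1(\Omega)$. Fix $1\leq j<q$ and $m=q-j$. Since $qD<1$, we can choose $\theta\in(0,1)$ with
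\[
\theta(1-D)>jD,\qquad\theta(q-2)<2j .
\]
The second condition says that $\nu:=(m-\theta)/q+\theta/2<1$.

Let $g_l$ denote the average of a function $g$ on the dyadic intervals of length $2^{-l}$. Computing the variance of $h$ on each of them gives $\|h_{l+1}-h_l\|_2\leq\|h-h_l\|_2\leq2^{-l(1-D)/2}[h]$. Also
\[
|h_{l+1}^m-h_l^m|\leq m|h_{l+1}-h_l|^\theta(|h_l|+|h_{l+1}|)^{m-\theta}.
\]
By H\"older's inequality, $\|h^m_{l+1}-h_l^m\|_{1/\nu}\leq C2^{-l\theta(1-D)/2}R^\nu$. Moreover $|h_0|^m\leq1+R^\nu$. We expand $h^m$ as a telescoping series and obtain, with $r=1/(1-\nu)$,
\[
\Big|\int_0^1W_jh^m\,dt\Big|\leq C(1+R^\nu)\Theta_j,\qquad\Theta_j=\sum_{l\geq0}2^{-l\theta(1-D)/2}\|(W_j)_l\|_r .
\]
By (\ref{iso}), each value of $(W_j)_l$ has $L^2(\Omega)$ norm at most $C2^{ljD/2}$. By hypercontractivity the same bound holds in $L^r(\Omega)$. The first condition on $\theta$ then gives $\E\Theta_j^r\leq C$. Finally, $CR^\nu\Theta_j\leq\min(1,c)R/q+C'\Theta_j^r$ by Young's inequality, and (\ref{S}) follows.\qed

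\begin{theorem}\label{t1}
Let $q$ be even. The constant $\kappa$ belongs to $(0,\infty)$, and for every nonnegative $f\in L^{1/H}(\R)$,
\begin{equation}\label{lap}
\E\exp\Big(-\int f\,dZ\Big)\leq\exp\Big(\kappa\int f^{1/H}dt\Big).
\end{equation}
If $f\geq0$ is a step function, then $n^{-1}\log\E\exp(-\int f(t/n)dZ_t)\to\kappa\int f^{1/H}dt$ as $n\to\infty$. For $q=2$,
\begin{equation}\label{kappa}
\kappa=\frac{A^{1/H}}{2|\sin(\pi/H)|},\qquad A=\sqrt{8H(2H-1)}\;\Gamma(H)\cos\frac{\pi H}2 .
\end{equation}
\end{theorem}
\pf For step functions, (\ref{lap}) follows from (\ref{tr}) with $n=1$, Propositions \ref{p1} and \ref{p2} and Fatou's lemma. Another use of Fatou's lemma extends it to $L^{1/H}$. The matching lower bound follows from (\ref{cond}), Jensen's inequality and (\ref{tr}), letting $n\to\infty$ and then $N\to\infty$.

Let $q=2$ and $G(u)=u-\log(1+u)$. If $\mathcal C_T$ is the covariance operator of $\zeta^N$ on $[0,T]$, then $\log\E e^{-Z_T^N}=\frac12\operatorname{tr}G(2\mathcal C_T)$. Szeg\H{o}'s limit theorem \cite[Chapter 8]{GS} gives $p_N(1)=\frac1{4\pi}\int G(4\pi\varphi_N)d\omega$. Since $4\pi\varphi(\omega)=A|\omega|^{-H}$, dominated convergence and an integration by parts give
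\[
\kappa=\frac1{2\pi}\int_0^\infty G(A\omega^{-H})d\omega=\frac{A^{1/H}}{2\pi}\int_0^\infty\frac{u^{1-1/H}}{1+u}du,
\]
which is (\ref{kappa}).\qed

\section{Large deviations of the noise}

From now on,
\[
w=\eps Z,\qquad n=\eps^{-\beta},\qquad c_*=(1-H)(H/\kappa)^{\beta-1}.
\]
Then $w$ has the law of $(Z_{nt}/n)_{t\in\R}$, and $\sup_{\lambda\geq0}(\lambda v-\kappa\lambda^{1/H})=c_*v^\beta$ for $v\geq0$. The {\it action} of a path $\psi\in C[0,T]$ with $\psi_0=0$ is
\[
I(\psi)=\sup\sum_ic_*|J_i|^{1-\beta}\big((\Delta_{J_i}\psi)^-\big)^\beta,
\]
the supremum being over finite partitions of $[0,T]$ into intervals. If $\psi$ is absolutely continuous, then $I(\psi)=c_*\int_0^T((\dot\psi_t)^-)^\beta dt$. We also put $\fall(w;J)=\sup\{w_s-w_t:s\leq t\mbox{ in }J\}$, and we write $\osc(w;J)$ for the oscillation.

\begin{lemma}\label{l2}
For non-overlapping intervals $J_i$, however far apart, and $u_i\geq0$,
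\begin{equation}\label{orth}
\PP\Big(c_*|J_i|^{1-\beta}\big((\Delta_{J_i}w)^-\big)^\beta\geq u_i\mbox{ for all }i\Big)\leq e^{-n\sum_iu_i}.
\end{equation}
For every interval $J$ and $\delta>0$,
\begin{equation}\label{fall}
\PP(\fall(w;J)>\delta)\leq C\exp(-cn\delta^\beta|J|^{1-\beta}).
\end{equation}
\end{lemma}
\pf Discard the indices with $u_i=0$. Then (\ref{orth}) is Chernoff's bound, based on (\ref{lap}) with $f=n\eps\sum\lambda_i1_{J_i}$ and on the identity $(n\eps)^{1/H}=n$.

A subinterval of $J$ with dyadic endpoints is a union of non-overlapping dyadic subintervals of $J$, at most two from each generation. So $\fall(w;J)\leq\delta$ if every increment of generation $l$ is at least $-\delta2^{-l/2}/7$, for all $l\geq0$. By (\ref{orth}), this fails with probability at most $\sum_l2^l\exp(-cn\delta^\beta|J|^{1-\beta}2^{l(\beta/2-1)})$. Since $\beta>2$, we obtain (\ref{fall}).\qed

In the lower bound we also need to control the past of the noise. Let
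\[
\mathcal Q=\{\osc(w;[-j,1-j])\leq j\mbox{ for all integers }j\geq1\}.
\]
Chebyshev's inequality gives $\PP(\mathcal Q)\to1$ as $\eps\to0$.

\begin{prop}\label{p3}
For every $\psi\in C[0,T]$ with $\psi_0=0$ and every $\delta>0$,
\[
\liminf_{\eps\to0}\frac1n\log\PP\Big(\mathcal Q\cap\Big\{\sup_{[0,T]}|w-\psi|<3\delta\Big\}\Big)\geq-I(\psi).
\]
\end{prop}
\pf Assume $I(\psi)<\infty$. Take a partition into intervals $J_i=[t_{i-1},t_i]$ so fine that $\osc(\psi;J_i)<\delta$ and, by (\ref{fall}), the event $\{\max_i\fall(w;J_i)>\delta\}$ has probability at most $Ce^{-n(I(\psi)+1)}$. Outside this event, $w_{t_{i-1}}-\delta\leq w_t\leq w_{t_i}+\delta$ on $J_i$. So it is enough to prove the bound for
\[
\mathcal E=\mathcal Q\cap\{|w_{t_i}-\psi_{t_i}|<\delta\mbox{ for all }i\}.
\]
We realize $w_t$ as $Z_{nt}/n$. Put $v_i=\Delta_{J_i}\psi/|J_i|$ and $\lambda_i=(Hv_i^-/\kappa)^{\beta-1}$. If $v_i<0$, the function $\kappa\lambda^{1/H}$ has derivative $-v_i$ at $\lambda_i$. Given $\delta'>0$, Proposition \ref{p1} lets us fix a small $\theta>0$ and then a large $N$ so that, whenever $v_i<0$,
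\begin{equation}\label{choice}
p_N(\lambda_i\pm\theta)-p_N(\lambda_i)\leq\mp\theta v_i+\theta\delta',\qquad p_N(\lambda_i)\geq\kappa\lambda_i^{1/H}-\delta'.
\end{equation}
Define a probability by $dQ_n=A_n^{-1}M_n\,d\PP$, where $A_n$ is as in (\ref{tr}) and
\[
M_n=\exp\Big(-\sum_i\lambda_i\Delta_{nJ_i}Z^N-n\sum_i|J_i|p_N(\lambda_i)\Big).
\]
Under $Q_n$, the process $\eta^N$ keeps its law and stays independent of $U$.

{\it Step 1: comparison of $Q_n$ with $\PP$.} Let $-\infty\leq s\leq s'<\infty$ be such that $(s,s')$ meets no interval $nJ_i$ with $\lambda_i>0$. The case $s=s'$ is allowed. We claim that if $Y\geq0$ depends only on $\eta^N$ and on $U|_{[s,s']}$, then
\begin{equation}\label{comp}
\E_{Q_n}Y\leq C\|Y\|_{L^r(\PP)}
\end{equation}
for large $n$, where $C$ and $r<\infty$ do not depend on $n,s,s'$.

Split the time integral in $M_n$ at $s-1$ and $s'+1$. The middle factor is bounded, because $\mathcal V$ is bounded below. The conditional expectations of the outer factors, given $U_{s-1}$ and $U_{s'+1}$ respectively, are functions $g_\pm$ obtained from $1$ by applying contractions $e^{-tp_N(\lambda)}T^\lambda_t$. So $\|g_\pm\|_{L^2(\gamma)}\leq1$. The Markov property and reversibility give
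\[
\E[M_nY]\leq C\,\E[P_1g_-(U_s)\,Y\,P_1g_+(U_{s'})],
\]
the first factor being absent if $s=-\infty$. By Nelson's theorem, $P_1$ is a contraction from $L^2(\gamma)$ to $L^{r'}(\gamma)$ for some $r'>2$. H\"older's inequality now yields (\ref{comp}).

{\it Step 2: the intervals with $v_i<0$.} By (\ref{tr}), (\ref{choice}) and Chernoff's bound,
\begin{equation}\label{lln}
Q_n\big(\big|n^{-1}\Delta_{nJ_i}Z^N-v_i|J_i|\big|>2\delta'|J_i|\big)\leq2A_n^{-1}e^{-n\theta\delta'|J_i|}\to0 .
\end{equation}
By (\ref{bin}), $\Delta_{nJ_i}(Z-Z^N)$ is a linear combination of the integrals $\int_{nJ_i}\wk{(\zeta^N)^j}\,\wk{(\eta^N)^{q-j}}\,dt$ with $j<q$. By (\ref{comp}) with $s=s'$, the second moments of $\wk{(\zeta_t^N)^j}$ under $Q_n$ are bounded. Conditioning on $U$ and using (\ref{iso}), we find that these integrals have second moment $O(n^{2-D})$ under $Q_n$. So $n^{-1}\Delta_{nJ_i}(Z-Z^N)\to0$ in $Q_n$-probability.

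{\it Step 3: the intervals with $v_i\geq0$.} Choose a smooth $h$, supported in the interiors of these intervals, with $\int_{J_i}h^q\,dt=v_i|J_i|$ for each of them. Let $\tilde w$ be the process obtained from $w$ by replacing $\xi$ with $\xi+h(\cdot/n)$. The increments in the past and on the intervals of Step 2 do not change. If $v_i\geq0$, then $\Delta_{J_i}\tilde w\to v_i|J_i|$ in $L^2(\PP)$ by (\ref{bin}) and (\ref{iso}). By (\ref{comp}), this convergence also holds in $Q_n$-probability, and $Q_n(\mathcal Q)\to1$.

{\it Step 4: conclusion.} For small $\delta'$, with $Q_n$-probability tending to one, $\tilde w$ belongs to $\mathcal E$ and none of the events in (\ref{lln}) occurs. In that case
\[
M_n\leq\exp\Big(n\sum_i|J_i|\big(\lambda_iv_i^--\kappa\lambda_i^{1/H}\big)+Cn\delta'\Big)\leq e^{n(I(\psi)+C\delta')},
\]
with $C$ independent of $\delta'$. Hence $\PP(\tilde w\in\mathcal E)\geq ce^{-n(I(\psi)+C\delta')}$. Since $\|h(\cdot/n)\|^2=n^D\|h\|^2=o(n)$, inequality (\ref{shift}) gives $\liminf n^{-1}\log\PP(\mathcal E)\geq-r(I(\psi)+C\delta')$ for every $r>1$. Let $r\to1$ and $\delta'\to0$.\qed

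\begin{theorem}\label{t2}
Let $q$ be even. For every $\psi\in C[0,T]$ with $\psi_0=0$,
\[
\lim_{\delta\to0}\limsup_{\eps\to0}\eps^\beta\log\PP\Big(\sup_{[0,T]}|\eps Z-\psi|<\delta\Big)=-I(\psi),
\]
and the same holds with $\liminf$. Moreover $\PP(Z_1\leq-u)\leq\exp(-c_*u^\beta)$ for $u\geq0$, and $u^{-\beta}\log\PP(Z_1\leq-u)\to-c_*$ as $u\to\infty$.
\end{theorem}
\pf The upper bounds follow from (\ref{orth}), applied to an arbitrary partition. The lower bounds follow from Proposition \ref{p3}. For the tail, take $\eps=1/u$ and $\psi_t=-(1+\delta)t$.\qed

The next lemma replaces the Markov property in the construction of repeated trials. We write $w^{(k)}_s=w_{k+s}-w_k$, and $\mathcal A^\delta$ for the uniform $\delta$-neighborhood of a set $\mathcal A$ of paths.

\begin{lemma}\label{l3}
Fix $\delta>0$, $\varrho\in(0,\frac12)$ and $p\geq1$. There is $C$ with the following property. Let $\eps\leq1$, $t\geq C$, $1\leq R\leq t^{\varrho D/4}$, and let $\mathcal A\subset C[-R,R]$ be a Borel set with $\PP(w\in\mathcal A)\geq t^{2\varrho-1}$. Then, with probability at least $1-Ct^{-p}$, there is an integer $k\in[R,t-R]$ such that $w^{(k)}\in\mathcal A^\delta$.
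\end{lemma}
\pf Let $M=\lceil t^\varrho\rceil$. Define $\hat Z$ on $[-R,R]$ by (\ref{Z}), with the kernel restricted to $[-M,\infty)^q$. For $u,v\geq-M/2$ we have $\int_{-\infty}^{-M}k(u-y)k(v-y)dy\leq CM^{-D}$. Therefore, for $J\subset[-R,R]$,
\[
\E\big(\Delta_J(Z-\hat Z)\big)^2\leq CM^{-D}\iint_{J^2}|u-v|^{-(q-1)D}du\,dv=C'M^{-D}|J|^{2-(q-1)D}.
\]
By hypercontractivity and Kolmogorov's criterion, each $L^r(\Omega)$ norm of $\sup_{[-R,R]}|Z-\hat Z|$ is at most $C_rRM^{-D/2}\leq C_rt^{-\varrho D/4}$. So this supremum exceeds $\delta/2$ with probability at most $Ct^{-p-1}$.

Make the same approximation around each time $k=2jM$, $1\leq j\leq t/(2M)-1$. The approximations use disjoint increments of $B$, so they are independent. Each belongs to $\mathcal A^{\delta/2}$ with probability at least $\frac12t^{2\varrho-1}$. The probability that none does is at most $e^{-ct^\varrho}$. A union bound for the approximation errors ends the proof.\qed

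\section{Downward passage times}

\subsection{The equation and its basic properties}

We make the following assumption on the drift.
\begin{itemize}
\item[(B)] The function $b$ is Borel and $1$-periodic in $t$. It is locally bounded and locally Lipschitz in $y$, uniformly in $t$. There are $\Lambda,C_0,\alpha>0$ such that $b(t,y)-b(t,y')\leq\Lambda(y-y')$ for $y\geq y'$, and $b(t,y)\operatorname{sign}(y)\leq C_0-\alpha|y|$.
\end{itemize}
This covers $L(t)-\alpha y$ and $y-y^3+L(t)$ for bounded $1$-periodic $L$. For a continuous $\psi$ with $\psi_0=0$, let $\phi^\psi(y)$ be the solution of $\phi_t=y+\int_0^tb(s,\phi_s)ds+\psi_t$, and put $F^\psi(y)=\phi_1^\psi(y)$. The solution is strictly increasing in $y$, and $X=\phi^w(x)$.

\begin{lemma}\label{l4}
Assume (B). The following holds for all continuous paths $\psi,\chi$ starting from $0$.

(a) If $\Delta_J\chi\geq\Delta_J\psi-\delta$ for all $J\subset[0,T]$, then $\phi^\chi(y)\geq\phi^\psi(y')-(\delta+(y'-y)^+)e^{\Lambda T}$ on $[0,T]$.

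(b) For $t\leq1$, $|\phi^\psi_t(y)|\leq e^{-\alpha t}|y|+C_0/\alpha+2\osc(\psi;[0,1])$.

(c) Let $|y|\leq K$ and $\osc(\psi;[0,1])\leq K$. If $g$ is continuous and nondecreasing, with $g_0=0$ and $g_1\leq1$, then $\pm(F^{\psi\pm g}(y)-F^\psi(y))\geq g_1/C_K$.

(d) Given $y<y'$, there is $K'>0$ such that $F^\psi(y)\geq y'$ whenever $|\psi_t-K't|\leq1$ on $[0,1]$.

(e) If $K$ is large, $y\geq-K$ and $\fall(\psi;[0,1])\leq1$, then $F^\psi(y)\geq-K$.
\end{lemma}
\pf For (a), let $d=\phi^\psi(y')-\phi^\chi(y)$ and suppose $d_t>0$. Let $s$ be the last zero of $d$ before $t$, or $0$ if there is none. Then $d_u\leq(y'-y)^++\delta+\Lambda\int_s^ud_r\,dr$ on $[s,t]$, and Gronwall's lemma applies.

For (b), put $z=\phi^\psi-\psi$ and $o=\osc(\psi;[0,1])$. Where $|z|>o$, we have $\frac d{dt}|z|\leq C_0+\alpha o-\alpha|z|$.

In (c), both solutions stay in a bounded set by (b). Their difference solves a linear equation with a bounded coefficient and forcing $\pm dg$, and we use the variation of constants formula.

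For (d), if $K'$ is large, the solution with $\psi_t=K't$ passes the level $y'+2e^\Lambda$ before time $1$ and stays above it. We conclude by (a). Finally, (e) follows from (a) and (b), which give $F^\psi(y)\geq F^0(-K)-e^\Lambda\geq-e^{-\alpha}K-C_0/\alpha-e^\Lambda$.\qed

Let $\tau_a=\inf\{t\geq0:X_t\leq a\}$. We define
\begin{equation}\label{V}
V_y(a)=\inf\Big\{I(\psi):\ T>0,\ \min_{[0,T]}\phi^\psi(y)\leq a\Big\},\qquad V(a)=\sup_yV_y(a),
\end{equation}
the infimum being over absolutely continuous $\psi$. By Lemma \ref{l4}(a), we may restrict it to nonincreasing $\psi$. The function $V_y(a)$ is finite and nondecreasing in $y$. By Lemma \ref{l4}(b), there is a level below which every unforced solution lies at some integer time. Hence $V(a)=V_K(a)<\infty$ for all large $K$.

A forcing of constant slope $-C$ lowers the solution near $a$ at speed at least one, if $C$ is large. So a path that reaches $a$ can be continued strictly below $a$ at an arbitrarily small cost, and
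\begin{equation}\label{Vc}
V_y(a)\leq V_y(a+\delta)+C\delta,\qquad0<\delta\leq1 .
\end{equation}

\subsection{Kramers' law}

The first estimate holds on an exponentially long window. In such a window the solution may rest in several wells, and the noise may act at widely separated times.

\begin{prop}\label{p4}
Assume (B), $x>a$ and $0<v<V_x(a)$. There is $\rho>0$ such that $\PP(\tau_a\leq e^{\rho n})\leq e^{-nv}$ for small $\eps$.
\end{prop}
\pf Fix $v<v'<V_x(a)$. We will choose, in this order, small numbers $\theta,\delta$, a large integer $\ell$ and a small $\rho$. Divide each cell $[k,k+1]$, $0\leq k\leq e^{\rho n}$, into $\ell$ equal subcells. Let $\psi^k$ be the piecewise linear path on $[0,1]$ whose increment on each subcell $J$ is $-(\Delta_Jw^{(k)})^-$. Call the cell {\it active} if $I(\psi^k)>\theta$. Let $\mathcal G$ be the event that $\fall(w;J)\leq\delta/2$ on all subcells and that the sum of $I(\psi^k)$ over the active cells is at most $v'$.

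{\it Step 1: the probability of $\mathcal G$.} Let $\theta,\delta$ be given. By (\ref{fall}), if $\ell$ is large and $\rho\leq1$, the first requirement fails with probability at most $Ce^{-nv'}$. If the second fails, then some set of at most $j_0=\lfloor v'/\theta\rfloor+1$ cells has total action greater than $v'$. For a fixed set, this total is a sum of at most $\ell j_0$ of the variables in (\ref{orth}). Truncate them at $v'$ and round them down to a fine grid. Then (\ref{orth}) bounds the probability by $Ce^{-nv''}$, for any fixed $v''\in(v,v')$. There are at most $Ce^{\rho nj_0}$ sets. So $\PP(\mathcal G^c)\leq e^{-nv}$ if $\rho$ and then $\eps$ are small.

It remains to choose $\theta,\delta$ so that $\tau_a>e^{\rho n}$ on $\mathcal G$. The constants below do not depend on $\theta,\delta,\ell$.

{\it Step 2: the record lows.} Let $W(y)$ be the infimum of $I(\psi)$ over integers $m\geq0$ and nonincreasing absolutely continuous $\psi$ on $[0,m]$ with $\phi_m^\psi(x)\leq y$. The function $W$ is finite and nonincreasing, and $W(x)=0$. By concatenation, for nonincreasing absolutely continuous $\psi$ on $[0,1]$,
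\begin{equation}\label{W}
W(F^\psi(y))\leq W(y)+I(\psi).
\end{equation}
On $\mathcal G$ we have $\Delta_Jw^{(k)}\geq\Delta_J\psi^k-\delta$ for all $J\subset[0,1]$. So, by Lemma \ref{l4}(a),
\begin{equation}\label{cell}
X_{k+t}\geq\phi_t^{\psi^k}(r_k)-\delta e^\Lambda,\qquad0\leq t\leq1,\qquad\mbox{where }r_k=\min_{j\leq k}X_j,
\end{equation}
the minimum being over integers. Suppose that $\mathcal G$ holds and $\tau_a\in(m,m+1]$ with $m\leq e^{\rho n}$. Then $x=r_0\geq\dots\geq r_m>a$. By (\ref{cell}) and (\ref{Vc}),
\begin{equation}\label{last}
V_x(a)\leq W(r_m)+I(\psi^m)+C\delta .
\end{equation}
We bound $W(r_m)$ by summing over the indices $k<m$ with $r_{k+1}<r_k$. For these, $r_{k+1}=X_{k+1}$.

{\it Step 3: active cells.} Here $I(\psi^k)\leq v'$, so the oscillation of $\psi^k$ is bounded. By (\ref{cell}) and Lemma \ref{l4}(c), $r_{k+1}\geq F^\chi(r_k)$ for $\chi_t=\psi_t^k-C\delta t$. By (\ref{W}) and Minkowski's inequality,
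\[
W(r_{k+1})-W(r_k)\leq I(\chi)\leq I(\psi^k)+C\delta .
\]
There are at most $v'/\theta$ active cells.

{\it Step 4: inactive cells.} Here $|\psi_1^k|\leq(\theta/c_*)^{1/\beta}$. So $r_{k+1}\geq F^0(r_k)-\theta'$, with $\theta'=e^\Lambda((\theta/c_*)^{1/\beta}+\delta)$. Since $F^0$ is increasing, $[r_{k+1},r_k]$ is contained in the compact set
\[
\mathcal B=\{y\in[a,x]:F^0(y)\leq y+\theta'\}.
\]
For $y\in\mathcal B$, a forcing of slope $-C\theta'$ brings $y$ below $y-\theta'$ in unit time, by Lemma \ref{l4}(c). Thus $W(y-\theta')-W(y)\leq C(\theta')^\beta$. Starting from its maximum, cover $\mathcal B$ by at most $1+(x-a)/\theta'$ intervals $[y-\theta',y]$ with $y\in\mathcal B$. The intervals $[r_{k+1},r_k]$ do not overlap and $W$ is monotone. So the inactive cells contribute at most $C(\theta')^{\beta-1}$ in total.

Inserting these bounds in (\ref{last}), we get
\[
V_x(a)\leq v'+\theta+C\delta(1+v'/\theta)+C(\theta')^{\beta-1}.
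\]
This is false if $\theta$ and then $\delta$ are small enough.\qed

\begin{prop}\label{p5}
Assume (B) and let $v>V(a)$. For small $\eps$ and all $t\geq e^{nv}$, we have $\PP(\tau_a>t)\leq Ct^{-2}$, with $C$ independent of $\eps$ and $t$.
\end{prop}
\pf Let $K=1+\sum_{j\geq1}e^{-\alpha(j-1)}(C_0/\alpha+2j+2)$ and $V(a)<v'<v$. Choose $\psi$ on some $[0,T]$ with $I(\psi)<v'$ and $\min\phi^\psi(K)<a$. By Lemma \ref{l4}(a), there is $\delta\leq\frac12$ such that the last inequality persists for all paths within $2\delta$ of $\psi$.

Put $R=\lceil\log^2t\rceil$. Let $\mathcal A$ be the set of paths on $[-R,R]$ that are within $\delta$ of $\psi$ on $[0,T]$ and have oscillation at most $j$ on $[-j,1-j]$ for $1\leq j\leq R$. By Proposition \ref{p3}, $\PP(w\in\mathcal A)\geq e^{-nv'}\geq t^{-v'/v}$. By Lemma \ref{l3}, except with probability $Ct^{-2}$, there is an integer $k\in[R,t-R]$ with $w^{(k)}\in\mathcal A^\delta$. By Markov's inequality for third moments, we may also assume that the oscillation of $w$ is at most $t$ on every unit cell in $[0,t]$.

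Iterating Lemma \ref{l4}(b) gives $|X_{k-R}|\leq Ct$, and then $|X_k|\leq Cte^{-\alpha R}+K-1\leq K$. Hence $\tau_a\leq k+T\leq t$.\qed

We can now prove the main result.

\begin{theorem}\label{t3}
Let $q$ be even, assume (B), and let $x>a$ satisfy $V_x(a)>0$. Then $0<V(a)<\infty$ and, as $\eps\to0$,
\[
\eps^{1/(1-H)}\log\tau_a\to V(a)\mbox{ in probability},\qquad\eps^{1/(1-H)}\log\E\tau_a\to V(a).
\]
\end{theorem}
\pf Proposition \ref{p5} gives both upper bounds. For the lower bounds, it suffices to show that $\PP(\tau_a\leq e^{nv})\to0$ when $0<v<V(a)$. Fix $v'\in(v,V(a))$ and $K>a$ with $V_K(a)=V(a)$. Choose $\rho$ so that Proposition \ref{p4} applies to the starting point $K$ with exponent $v'$, and to $x$ with exponent $V_x(a)/2$. Put $t=\lfloor e^{\rho n}/2\rfloor$, so that $\PP(\tau_a\leq t)\to0$.

Take $K'$ from Lemma \ref{l4}(d) for the pair $a<K$. Call an integer $k$ a {\it sweep} if $|w_s^{(k)}-K's|\leq1$ on $[0,1]$. The path $K's$ has zero action, so by Proposition \ref{p3} its $\frac12$-neighborhood has probability at least $t^{-1/2}$ for small $\eps$. Apply Lemma \ref{l3} with $R=1$, $\varrho=\frac14$ and $p$ large. For each integer $m$, the window $[m-t,m-1]$ contains a sweep, except with probability $Ce^{-nv'}$.

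Suppose that $\tau_a\in(m,m+1]$ with $m\geq t$, and that $k$ is a sweep in this window. Then $X_k>a$, so $X_{k+1}\geq K$. By monotonicity, the solution started from $K$ at time $k+1$ reaches $a$ within time $e^{\rho n}$. For each fixed $k$, this last event has probability at most $e^{-nv'}$, by periodicity of $b$ and stationarity of the increments. Summing over $m\leq e^{nv}$ for the first failure and over $k\leq e^{nv}$ for the second, we obtain
\[
\PP(\tau_a\leq e^{nv})\leq\PP(\tau_a\leq t)+Ce^{nv}e^{-nv'}\to0 .
\]
\qed

\begin{corollary}\label{c1}
Let $q$ be even.

(i) If $b$ satisfies (B), does not depend on $t$ and is positive somewhere on $(a,x)$, then Theorem \ref{t3} applies, and $V(a)$ is the integral in (\ref{kr}).

(ii) Let $b(t,y)=L(t)-\alpha y$, with $\alpha>0$ and $L$ bounded and $1$-periodic. Put $\tilde h(t)=\int_{-\infty}^te^{-\alpha(t-s)}L(s)ds$. If $a<\min\tilde h$ and the unforced solution from $x$ stays above $a$, then Theorem \ref{t3} applies with
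\[
V(a)=(1-H)\Big(\frac\alpha\kappa\Big)^{H/(1-H)}\big(\min\tilde h-a\big)^{1/(1-H)}.
\]

(iii) For such $\alpha$ and $L$, the solution of (\ref{lin}) satisfies, as $T\to\infty$,
\[
(\log T)^{H-1}\min_{t\leq T}X_t\to-(1-H)^{H-1}(\kappa/\alpha)^H\quad\mbox{in probability}.
\]
\end{corollary}
\pf (i) Put $\lambda(y)=(b(y)^+/\kappa)^{\beta-1}$, so that $\kappa\lambda^{1/H}=\lambda b$. For nonincreasing $\psi$ and $\phi=\phi^\psi(x)$,
\[
c_*|\dot\psi|^\beta\geq\lambda(\phi)(b(\phi)-\dot\phi)-\kappa\lambda(\phi)^{1/H}=-\lambda(\phi)\dot\phi .
\]
Hence $V_x(a)\geq\int_a^x\lambda(y)dy$. Conversely, let $\phi$ descend with speed $u(\phi)$, where $u=\frac{1-H}Hb^++b^-+\delta$. Its action is $\int_a^xc_*(b^+/H+\delta)^\beta u^{-1}dy$, which tends to $\int_a^x\lambda(y)dy$ as $\delta\to0$. Now take the supremum over $x$.

(ii) We have $\phi_t^\psi(y)=\tilde h(t)+e^{-\alpha t}(y-\tilde h(0))+\int_0^te^{-\alpha(t-s)}\dot\psi_sds$. By H\"older's inequality, the last term is at most $(H/\alpha)^H\|\dot\psi\|_\beta$ in absolute value, and this is sharp as $t\to\infty$. So $V_x(a)>0$. Taking $y$ large and letting $t\to\infty$ along the minima of $\tilde h$, we find $V(a)=c_*(\alpha/H)^{\beta-1}(\min\tilde h-a)^\beta$.

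(iii) Up to a bounded deterministic term, $X$ is the solution with $L=0$ and $x=0$. The latter reaches $-u$ when the solution with $\eps=1/u$ reaches $-1$. Apply (ii) and invert the relation between $u$ and the passage time.\qed

\begin{remark}
Let $b(y)=y-y^3$, $x=-1$ and $a<-1$. Then (\ref{kr}) contains the integral over $[0,1]$, although this interval lies above the starting point. The reason is that the solution moves to the upper well long before it can reach $a$, and each later visit to the lower well is too short to matter at the speed $\eps^{-\beta}$.
\end{remark}

\section{Upward passage times and stochastic resonance}

Let now $\tau_a^\uparrow=\inf\{t\geq0:X_t\geq a\}$. We restrict ourselves to the escape from a single well.
\begin{itemize}
\item[(S)] The unforced equation has a $1$-periodic solution $\pi<a$, and there is $\varsigma\in(\pi_0,a]$ with the following property. Unforced solutions started at time $0$ below $\varsigma$ stay below $a$ and converge to $\pi$. Those started above $\varsigma$ reach $[a,\infty)$.
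\end{itemize}
This holds in the linear model if $a>\max\tilde h$, and for $b(y)=y-y^3$ if $|a|<1$. For $h\in\mathcal H$ put $\psi[h]_t=\int_0^th^q\,ds$, and let
\[
V^\uparrow(a)=\inf\big\{\tfrac12\|h\|^2:\ \phi^{\psi[h]}(\pi_0)\mbox{ reaches }a\big\}.
\]
By (\ref{cm}), this cost is not local in time.

\begin{theorem}\label{t4}
Let $q$ be even, assume (B) and (S), and let $x<\varsigma$. Then $0<V^\uparrow(a)<\infty$, and $\eps^{2/q}\log\tau_a^\uparrow\to V^\uparrow(a)$ in probability.
\end{theorem}
\pf Put $n'=\eps^{-2/q}$, so that $n'=o(n)$. By (\ref{cm}) and H\"older's inequality,
\begin{equation}\label{sob}
\int_Jh^q\,dt\leq C|J|^H\|h\|^q .
\end{equation}
For small $\delta$, the unforced solution from $\pi_0+\delta$ stays below $a$ and falls below $\pi_0+\delta/2$ at some integer time. By (\ref{sob}) and Lemma \ref{l4}(a), a control of small norm cannot prevent it from returning below $\pi_0+\delta$ at every multiple of this time without reaching $a$. Thus $V^\uparrow(a)>0$. Finiteness follows from Lemma \ref{l4}(d).

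We will use the following perturbation. Let $g\geq0$ be a small smooth bump supported in a unit cell. Then $\||h|+g\|\leq\|h\|+\|g\|$ and $(|h|+g)^q\geq h^q+g^q$. Consider controls of bounded norm and starting points in a bounded set. By (\ref{sob}) and Lemma \ref{l4}(a)--(c), for every $\vartheta>0$ there is $\delta>0$ such that, at an extra cost of at most $\vartheta$, we can raise the solution by $2\delta$ at the end of any prescribed cell.

{\it Upper bound.} Let $V^\uparrow(a)<v'<v$. Take $K$ as in Lemma \ref{l4}(e), with $-K\leq x$. Add a bump in $[-1,0]$ to a nearly optimal control. The solution started slightly below $\pi_0$ at time $-1$ then passes strictly above $a$. The forcing is nonnegative and the unforced solution from $-K$ converges to $\pi$. So the same is true for the solution started from $-K$ at an early enough integer time. After a translation, we have a control $h$ with $\frac12\|h\|^2<v'$ and $\max_{[0,T]}\phi^{\psi[h]}(-K)>a$.

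By (\ref{ldp}), each neighborhood of $\psi[h]$ has probability at least $e^{-n'v'}$ for small $\eps$. By Lemma \ref{l3}, with probability tending to one, some $w^{(k)}$ with $0\leq k\leq e^{n'v}-T$ is close to $\psi[h]$. By (\ref{fall}) and Lemma \ref{l4}(e), with probability tending to one, $X_k\geq-K$ for all integers $k\leq e^{n'v}$. On these two events $\tau_a^\uparrow\leq e^{n'v}$.

{\it Lower bound.} Let $0<v<v'<V^\uparrow(a)$, $y_-=\pi_0+\delta$ and $y_+=\varsigma-\delta$. Let $\mathcal E$ be the closed set of $\psi\in C[0,m]$ for which $\phi=\phi^\psi(y_-)$ does at least one of the following:
\begin{enumerate}
\item it reaches $a$ in $[0,m]$;
\item it satisfies $\phi_k\geq y_+$ at some integer $k\leq m$;
\item it satisfies $\phi_k\in[y_-,y_+]$ at all integers $k\leq m$.
\end{enumerate}
Suppose $\psi[h]\in\mathcal E$ and $\frac12\|h\|^2\leq v'$. In the first two cases, add a bump in $[-1,0]$ and, in the second, another in $[k-1,k]$. This gives a control that takes $\pi_0$ at time $-1$ to $a$. Its cost is below $V^\uparrow(a)$ if $\delta$ is small, uniformly in $m$, which is impossible. In the third case, choose an integer $m_0$ with $\phi^0_{m_0}(y_+)<\pi_0+\delta/2$. By Lemma \ref{l4}(a), $\int h^q\,dt\geq\frac\delta2e^{-\Lambda m_0}$ on each block of $m_0$ cells in $[0,m]$. For large $m$ this contradicts (\ref{sob}).

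By (\ref{ldp}) and a union bound, with probability tending to one, no $w^{(k)}$ with $0\leq k\leq e^{n'v}$ belongs to $\mathcal E$. On this event, a solution that is at most $y_-$ at such an integer time is again at most $y_-$ at a later integer time, without reaching $a$ in between. Finally, with probability tending to one, $X$ is below $y_-$ at some fixed integer time before reaching $a$. So $\PP(\tau_a^\uparrow\leq e^{n'v})\to0$.\qed

We end with the classical model of stochastic resonance,
\begin{equation}\label{sr}
dX_t=(X_t-X_t^3+L_\eps(t))\,dt+\eps\,dZ_t,\qquad X_0=x,\qquad|L_\eps|\leq L_0<\frac2{3\sqrt3}.
\end{equation}
The bound on the forcing keeps one well above $y_0=1/\sqrt3$ and one below $-y_0$. Take $L_\eps(t)=L(t/T_\eps)$, with $L$ periodic and changing sign. For Brownian noise and suitable exponentially large periods $T_\eps$, Freidlin \cite{F} showed that $s\mapsto X_{sT_\eps}$ approaches a periodic function which alternates between the two wells. The next result excludes this behavior for every choice of the periods.

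\begin{corollary}\label{c2}
Let $q$ be even, and let $L_\eps$ be arbitrary deterministic Borel functions satisfying the bound in (\ref{sr}). Then, as $\eps\to0$,
\[
\sup_{0\leq s<t}\PP(X_s\geq y_0,\ X_t\leq0)\to0,\qquad\sup_{t\geq\exp(\eps^{-2})}\PP(X_t\leq0)\to0 .
\]
\end{corollary}
\pf By Lemma \ref{l4}(a), from any time on, $X$ dominates every solution $\underline X$ with drift $\underline b(y)=y-y^3-L_0$ that starts below it. Since $\underline b(y_0)>0$, we have $V_{y_0}(0)>0$ for this drift. Let $M=\lfloor\exp(\eps^{-2})\rfloor$, so that $M=e^{o(n)}$. By Proposition \ref{p4}, a solution $\underline X$ started from $y_0$ at a given time reaches $0$ within time $M+1$ with probability at most $e^{-cn}$. This proves the first claim for $t-s\leq M+1$. For $t-s>M+1$ it follows from the second.

Let $t\geq M$, and let $\underline X$ start from $x$ at time $0$. By Lemma \ref{l4}(b), $\PP(\underline X_{t-M}<-K)\leq C/K$, uniformly in $t$ and $\eps\leq1$. Fix a large $K$ and divide $[t-M,t]$ into unit cells. By (\ref{fall}) and Lemma \ref{l4}(e), except with probability $C/K+o(1)$, $\underline X\geq-K$ at all their endpoints.

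Take $K'$ from Lemma \ref{l4}(d) for the pair $-K<y_0$. On $[0,1]$, the path $K's$ is of the form $\psi[h]$. By (\ref{ldp}), its $\frac12$-neighborhood has probability at least $\exp(-C\eps^{-2/q})\geq M^{-1/2}$ for small $\eps$. By Lemma \ref{l3}, with probability tending to one, one of the cells then brings $\underline X$ to $y_0$ or above. The probability that a solution started from $y_0$ at one of the endpoints reaches $0$ by time $t$ is at most $(M+1)e^{-cn}\to0$. Let $\eps\to0$ and then $K\to\infty$.\qed

\section{Appendix: Tools from Gaussian analysis}

We refer to \cite{J,PT} for Wick powers and hypercontractivity.

\subsection{Wick powers}
For a centered Gaussian variable $Y$ of variance $s^2$, $\wk{Y^j}=s^j\mathrm{He}_j(Y/s)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Let $\eta$ be a centered stationary generalized Gaussian process with spectral density $\varphi_\eta\leq\varphi$ and covariance $|C_\eta(t)|\leq C|t|^{-D}$. For $1\leq j\leq q$ and bounded $g$ with compact support, $\int g\,\wk{\eta^j}\,dt$ is defined by mollifying $\eta$ and passing to the limit in $L^2(\Omega)$. It belongs to the $j$th chaos, and
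\begin{align}
\E\Big(\int g\,\wk{\eta^j}\,dt\Big)^2&=j!\iint g(s)g(t)C_\eta(t-s)^j\,ds\,dt\nonumber\\
&=j!\int_{\R^j}|\hat g(\omega_1+\dots+\omega_j)|^2\prod_i\varphi_\eta(\omega_i)\,d\omega .\label{iso}
\end{align}
If $\zeta$ is a continuous centered Gaussian process independent of $\eta$, and $h$ is deterministic and bounded, then
\begin{equation}\label{bin}
\wk{(\zeta+\eta)^q}=\sum_{j=0}^q\binom qj\wk{\zeta^j}\,\wk{\eta^{q-j}},\qquad\wk{(\eta+h)^q}=\sum_{j=0}^q\binom qj\wk{\eta^j}\,h^{q-j}.
\end{equation}
Nelson's hypercontractivity theorem states that the Ornstein-Uhlenbeck semigroup with slowest rate $r_0$ is a contraction from $L^2(\gamma)$ to $L^{1+e^{2r_0t}}(\gamma)$ at time $t$. It implies that $\|Y\|_r\leq(r-1)^{j/2}\|Y\|_2$ for $Y$ in the $j$th chaos and $r\geq2$.

\subsection{Shifts and large deviations}
Let $\zeta$ be a centered Gaussian element of a separable Banach space, with Cameron-Martin norm $|\cdot|$. By Talagrand's transport inequality in the form of \cite{FU}, a law $Q$ with finite relative entropy $\mathrm{Ent}(Q)$ is the law of $\zeta+h$, for a random $h$ with $\frac12\E|h|^2\leq\mathrm{Ent}(Q)$. Let $F$ be continuous and bounded above, and take $Q$ with density proportional to $e^F$. Then $\log\E e^{F(\zeta)}=\E_QF-\mathrm{Ent}(Q)$, so
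\begin{equation}\label{tal}
\log\E e^{F(\zeta)}\leq\E\sup_h\big(F(\zeta+h)-\tfrac12|h|^2\big).
\end{equation}
The Cameron-Martin formula and H\"older's inequality give, for $h\in\mathcal H$, $r>1$ and measurable $\mathcal E$,
\begin{equation}\label{shift}
\PP(\xi+h\in\mathcal E)\leq\PP(\xi\in\mathcal E)^{1/r}\exp\Big(\frac{\|h\|^2}{2(r-1)}\Big).
\end{equation}
Finally, by \cite{L} (see also \cite[Section 3]{HW}), $\eps Z$ satisfies the large deviation principle in $C[0,T]$ with speed $\eps^{-2/q}$ and good rate function
\begin{equation}\label{ldp}
\psi\mapsto\inf\big\{\tfrac12\|h\|^2:\ h\in\mathcal H,\ \psi[h]=\psi\mbox{ on }[0,T]\big\}.
\end{equation}

\end{document}
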